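# Clustering with Bregman Divergences: a Short Proof of the Asymptotic Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Belkin gave a formula for the error of Bregman clustering when the number of centers $k$ tends to infinity. We give a short proof of this formula which assumes no result of quantization theory and also yields the limit distribution of the centers. For unbounded supports, the hypotheses of the original statement are insufficient, as we show by example. We characterize exactly when the formula holds, and verify it under one moment condition that reduces to the original one when the Hessian is bounded.

## 1 Introduction

Center-based clustering replaces a probability distribution by a codebook of $k$ points. For $k$-means, the behavior of the best codebook for large $k$ is classical: both the leading term of the error and the limiting density of the centers are known [7, 10, 16].

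Banerjee et al. [3] extended $k$-means to Bregman divergences, and Liu and Belkin [13] found the corresponding asymptotic formulas. Their argument treats compact supports by reduction to the Euclidean theorem on small cubes, and refers to [10] for unbounded supports. Recently Boutoille and Pagès [5] gave a rigorous proof of the error formula, assuming a positive definite Hessian that is bounded on a convex set carrying the distribution. Theirs is the closest work to ours. It follows the stages of the Euclidean proof in [10]. Its key step is a "firewall lemma", which adds points near the boundary of each cube to shield it from outside centers.

In this paper we give a direct proof. For the lower bound we add one sparse lattice to the codebook. The rescaled error then becomes locally bounded, so distant centers are irrelevant and the density can be handled by a weak limit. For the upper bound we shift a periodic codebook at random, which gives every point the same expected error. The proof needs no firewall, no separate stage for step densities, and no appeal to the Euclidean theorem, which it reproves. The limit distribution of the centers is the equality case of Hölder's inequality.

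One qualification is necessary. Read literally, Theorem 1 of [13] is false for some unbounded supports (Section 4). Our Theorem 1 gives a necessary and sufficient condition for its conclusion. It also gives an explicit sufficient condition, which covers compact supports, bounded Hessians with the original moment assumption, and many unbounded or degenerate Hessians.

## 2 Preliminaries and Existing Work

### 2.1 $k$-means clustering and its asymptotics

Fix $r>0$ and put
$$s=\frac{2r}{d},\qquad \theta=\frac1{1+s}=\frac{d}{d+2r}.$$
We write $\lambda$ for Lebesgue measure on $\mathbb R^d$, $|\alpha|$ for the size of a set $\alpha$, and $\|g\|_\theta=(\int g^\theta d\lambda)^{1/\theta}$ for $g\ge0$.

**Euclidean quantization.** Suppose a density $P$ has a finite moment of some order greater than $2r$. For the loss $\|x-a\|^{2r}$, the optimal $k$-point error is asymptotic to $Q_{2r}([0,1]^d)\|P\|_\theta\,k^{-s}$ [10, Theorem 6.2]. Here $Q_{2r}([0,1]^d)$ is the limit of $k^s$ times the optimal error for the uniform distribution on the unit cube. We take only this definition from the Euclidean theory. The existence of the limit is part of Lemma 1.

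**Tools from measure theory.** We use three textbook facts.

- **(M1)** A bounded sequence $u_k$ in $L^\infty(U)$, with $U\subseteq\mathbb R^d$ open, has a subsequence and a limit $u\in L^\infty(U)$ such that $\int u_kg\to\int ug$ for all $g\in L^1(U)$.
- **(M2)** A sequence of Borel measures $\nu_k$ on $\mathbb R^d$ of mass at most 1 has a vaguely convergent subsequence. Its limit $\nu$ has mass at most 1, and $\limsup\nu_k(C)\le\nu(C)$ along the subsequence for compact $C$. If $\nu$ has mass 1, the convergence is weak.
- **(M3)** Let $\nu$ be a finite Borel measure whose absolutely continuous part has density $\rho$. For almost every $z$, $\nu(C)/\lambda(C)\to\rho(z)$ as cubes $C\ni z$ shrink to $z$.

### 2.2 Bregman divergences

**Definition 1** (Bregman divergence). *Let $\Omega\subseteq\mathbb R^d$ be convex with nonempty interior $\Omega^\circ$, and let $\phi\in C^2(\Omega)$ be convex. For $x,a\in\Omega$, set*
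$$D(x,a)=\phi(x)-\phi(a)-\langle x-a,\nabla\phi(a)\rangle .$$

If $\Omega$ contains boundary points, the derivatives are understood to extend continuously to them. The boundary of a convex set is $\lambda$-null.

**Three elementary properties.** Put $H=\frac12\nabla^2\phi$ and $\|v\|_A^2=v^TAv$. Differentiating in $t$ shows that
$$D(x,x+tv)=\int_0^t2\tau\,v^TH(x+\tau v)\,v\,d\tau .$$
This gives the first two properties below. The third follows from $D\ge0$.

- **(B1)** If $b$ lies on the segment $[x,a]$, then $D(x,b)\le D(x,a)$.
- **(B2)** If $H\succeq A$ on $[x,a]$, then $D(x,a)\ge\|x-a\|_A^2$. The same holds with both inequalities reversed.
- **(B3)** $D(x,a)\le D(x,a)+D(a,x)=\langle x-a,\nabla\phi(x)-\nabla\phi(a)\rangle$.

We write $D(x,\alpha)=\inf_{a\in\alpha}D(x,a)$. This is the gap between $\phi$ and the maximum of its tangent planes at $\alpha$. Closely related asymptotic formulas therefore occur in the approximation of convex bodies and convex functions [2, 12].

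## 3 Asymptotics of Bregman Quantization

Let $X$ have density $P$ on $\Omega$. A *$k$-codebook* is a nonempty subset of $\Omega$ with at most $k$ points.

**Definition 2** (Quantization error). *The $k$-th quantization error of order $r$ is*
$$V_k(P)=\inf_{\alpha}\int D(x,\alpha)^rP(x)\,dx,$$
*where $\alpha$ ranges over $k$-codebooks.*

**Remark:** Requiring exactly $k$ points gives the same infimum. We never use $\int P=1$, so all results apply to restrictions $P1_E$ as well.

Put $f=(\det H)^{r/d}P$, extended by zero outside $\Omega$, and $q=Q_{2r}([0,1]^d)$. The formula of Liu and Belkin is
$$\lim_{k\to\infty}k^{2r/d}V_k(P)=\frac1{2^r}Q_{2r}([0,1]^d)\,\big\|(\det\nabla^2\phi)^{r/d}P\big\|_{d/(d+2r)}=q\|f\|_\theta. \tag{1}$$

### 3.1 The quantization error

**Intuition.** If the centers have density $k\rho$, the best error one expects is $qk^{-s}\int f\rho^{-s}$. Under the constraint $\int\rho\le1$, this is smallest for $\rho\propto f^\theta$. Four lemmas make this precise. All proofs are in the Appendix.

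**Constant Hessian.** The first lemma combines the tiling idea of [10, 16] with a random shift, as in dithered quantization [17].

**Lemma 1.** *The constant $q$ exists and lies in $(0,\infty)$. Let $A$ be positive definite and let $C$ be a closed cube.*

*(a) For every finite nonempty $\alpha\subset\mathbb R^d$,*
$$\int_C\min_{a\in\alpha}\|x-a\|_A^{2r}dx\ \ge\ q(\det A)^{r/d}\lambda(C)^{1+s}|\alpha|^{-s}.$$

*(b) For every finite measure $\mu$ on $C$,*
$$\limsup_{k\to\infty}\ k^s\inf_{\alpha\subset C,\ |\alpha|\le k}\int_C\min_{a\in\alpha}\|x-a\|_A^{2r}d\mu\ \le\ q(\det A)^{r/d}\lambda(C)^{s}\mu(C).$$

**The lower bound.** For Euclidean losses, bounds in terms of a limiting density of centers appear in [4, 6, 11]. The use of weak limits and differentiation of measures comes from that line of work.

**Lemma 2.** *Let $\alpha_k$ be $k$-codebooks such that $\frac1k\sum_{a\in\alpha_k}\delta_a\to\nu$ vaguely along a subsequence. Let $\rho$ be the density of the absolutely continuous part of $\nu$. Along that subsequence,*
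$$\liminf k^s\int D(x,\alpha_k)^rP(x)\,dx\ \ge\ q\int_{\{f>0\}}f\rho^{-s}d\lambda\ \ge\ q\|f\|_\theta. \tag{2}$$
*If $0<\|f\|_\theta<\infty$, equality in the second inequality forces $\nu=f^\theta\lambda/\int f^\theta d\lambda$.*

**The upper bound.** For measurable $E\subseteq\Omega$, define
$$W(E)=\Big(\limsup_{k\to\infty}k^sV_k(P1_E)\Big)^\theta .$$
This set function is increasing in $E$. Part (a) below is the usual allocation of centers [1, 10].

**Lemma 3.** *(a) $W(E_1\cup E_2)\le W(E_1)+W(E_2)$. (b) For every compact $K\subset\Omega^\circ$, $W(K)\le q^\theta\int f^\theta d\lambda$.*

**The tails.** It remains to control points near infinity or near $\partial\Omega$. Let
$$G(x)=(1+\|x\|)(1+\|\nabla\phi(x)\|).$$
The next lemma is a Bregman analogue of Pierce's bound [15]. Its proof uses dyadic shells, as in [8]. On each shell it covers position and slope together, following Dudley [9], by means of Minty's map [14].

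**Lemma 4.** *For each $\epsilon>0$ there are a constant $c$ and $k$-codebooks $\gamma_k$ such that $k^sD(x,\gamma_k)^r\le c\,G(x)^{r+\epsilon}$ for all $x\in\Omega$ and $k\ge1$.*

Together, the lemmas give the main result.

**Theorem 1.** *Let $\phi$ be as in Definition 1 and let $P$ be any density on $\Omega$.*

*(a) We always have $\liminf_k k^sV_k(P)\ge q\|f\|_\theta$. In particular, Eq. (1) holds if $\|f\|_\theta=\infty$.*

*(b) If $\|f\|_\theta<\infty$, then Eq. (1) holds if and only if*
$$\inf\{W(\Omega\setminus K):K\subset\Omega^\circ\text{ compact}\}=0. \tag{3}$$

*(c) Eq. (1) holds, with a finite limit, whenever*
$$E\big[G(X)^{r+\epsilon}\big]<\infty\quad\text{for some }\epsilon>0. \tag{4}$$

**Remark: 1.** Theorem 1 of [13] assumes that $E\|X\|^{2r+\epsilon}<\infty$ and that $\nabla^2\phi$ is uniformly continuous on the support. These hypotheses compare with Eq. (4) as follows.

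- If the support is a compact subset of $\Omega$, then $G$ is bounded on it and Eq. (4) is automatic.
- If $\nabla^2\phi$ is bounded on a convex set carrying $P$, then $G=O((1+\|x\|)^2)$ there, so the original moment condition implies Eq. (4). The proof in [13] uses such a bound (its Eq. (50)), and [5] assumes one.
- If the support is convex, uniform continuity gives $\|\nabla^2\phi\|=O(1+\|x\|)$ and hence $G=O((1+\|x\|)^3)$ on it. Any finite moment of order above $3r$ then suffices. Order $3r$ does not (Example 1).
- If the support is not convex, even finiteness of all moments of $X$ need not suffice (Example 2).

**2.** Condition (3) is close to the notion of quantizability in [1].

### 3.2 The limit distribution of the centers

The second theorem of [13] follows from the equality case of Lemma 2.

**Theorem 2.** *Suppose $0<\|f\|_\theta<\infty$. Let $\alpha_k$ be asymptotically optimal $k$-codebooks, in the sense that $k^sE[D(X,\alpha_k)^r]\to q\|f\|_\theta$. Then $\frac1k\sum_{a\in\alpha_k}\delta_a$ converges weakly to the probability measure with density proportional to*
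$$(\det\nabla^2\phi)^{r/(d+2r)}P^{d/(d+2r)}.$$

## 4 Examples

The first two examples satisfy the hypotheses printed in [13] but violate Eq. (1). In both, $d=1$ and $s=2r$.

**Example 1: Norm-like divergence.** Let $\phi(x)=x^3$ on $(0,\infty)$, so that $D(x,a)=(x-a)^2(x+2a)$. Let $P$ be supported on $[1,\infty)$, with
$$P(x)\propto e^{-x}+\sum_{j\ge1}j^{-1-r}2^{-3rj}\,1_{[2^j,2^j+1]}(x).$$
The support is convex, $\phi''$ is positive and Lipschitz, and $EX^{3r}<\infty$. Also $\|f\|_\theta<\infty$, since the $j$-th term of the sum contributes $O(2^{-2rj\theta})$ to $\int f^\theta$.

The intervals $J_j=(\frac34 2^j,\frac32 2^j)$ are disjoint, so a $k$-codebook $\alpha$ misses at least $k$ of $J_{k+1},\dots,J_{3k}$. If it misses such a $J_j$, then $D(x,\alpha)\ge2^{3j}/16$ on $[2^j,2^j+1]$. Hence $V_k(P)\ge c\,k(3k)^{-1-r}$ for some $c>0$, and $k^{2r}V_k(P)\to\infty$.

**Example 2: A support with gaps.** Let $P=\sum_{j\ge1}2^{-j}1_{[2j,2j+1]}$, which has all moments. Take $\phi$ on $\mathbb R$ with $\phi(0)=\phi'(0)=0$. Choose $\phi''$ continuous, positive, equal to 2 on the support, and so large in the gaps that $\phi(2j)\ge2^{j/r}$. Then $\|f\|_\theta<\infty$ and $E\phi(X)^r=\infty$. For each codebook, $D(x,\alpha)\ge\phi(x)-O(1+|x|)$. Thus $V_k(P)=\infty$ for every $k$.

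**Example 3: Kullback-Leibler divergence.** Here $\Omega=(0,\infty)^d$ and $\nabla\phi(x)=(\ln x_i)_i$. Every bounded density on $(0,1]^d$ satisfies Eq. (4), although the Hessian is unbounded near the coordinate hyperplanes. Theorems 1 and 2 therefore cover the uniform densities in the Kullback-Leibler experiments of [13]. These lie outside the hypotheses of both [13] and [5], and the latter lists supports reaching $0$ as an open case.

## 5 Conclusion

We obtained the asymptotic Bregman quantization error and the limit distribution of the centers from elementary measure theory. Continuity of the Hessian is enough on compact subsets of $\Omega^\circ$. The formula can fail only through the tails, and a joint moment of $X$ and $\nabla\phi(X)$ controls them.

## References

[1] A. D. Aydin. Asymptotics of the quantization problem on metric measure spaces. arXiv:2503.18779, 2025.

[2] F. M. Baêta. Asymptotic weighted approximation of convex functions. arXiv:2509.24434, 2025.

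[3] A. Banerjee, S. Merugu, I. S. Dhillon, and J. Ghosh. Clustering with Bregman divergences. *J. Mach. Learn. Res.* 6, 2005.

[4] G. Bouchitté, C. Jimenez, and M. Rajesh. Asymptotique d'un problème de positionnement optimal. *C. R. Math.* 335, 2002.

[5] G. Boutoille and G. Pagès. Zador theorem for optimal quantization with respect to Bregman divergences. arXiv:2604.02354, 2026.

[6] J. A. Bucklew. Two results on the asymptotic performance of quantizers. *IEEE Trans. Inform. Theory* 30, 1984.

[7] J. A. Bucklew and G. L. Wise. Multidimensional asymptotic quantization theory with $r$th power distortion measures. *IEEE Trans. Inform. Theory* 28, 1982.

[8] S. Dereich, M. Scheutzow, and R. Schottstedt. Constructive quantization: approximation by empirical measures. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 2013.

[9] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.

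[10] S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions.* Springer, 2000.

[11] S. Graf, H. Luschgy, and G. Pagès. Distortion mismatch in the quantization of probability measures. *ESAIM Probab. Stat.* 12, 2008.

[12] P. M. Gruber. Optimum quantization and its applications. *Adv. Math.* 186, 2004.

[13] C. Liu and M. Belkin. Clustering with Bregman divergences: an asymptotic analysis. *NIPS*, 2016.

[14] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.

[15] J. N. Pierce. Asymptotic quantizing error for unbounded random variables. *IEEE Trans. Inform. Theory* 16, 1970.

[16] P. L. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inform. Theory* 28, 1982.

[17] J. Ziv. On universal quantization. *IEEE Trans. Inform. Theory* 31, 1985.

# Appendix

## Proof of Lemma 1

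For a parallelepiped $T$ of positive volume and a finite nonempty set $\gamma$, put
$$e(T,\gamma)=\frac{|\gamma|^s}{\lambda(T)^{1+s}}\int_T\operatorname{dist}(y,\gamma)^{2r}dy .$$
We prove (a) and (b) with $q:=\inf_{T,\gamma}e(T,\gamma)$. Taking $A=I$ and $\mu=\lambda$ on the unit cube then shows that $Q_{2r}([0,1]^d)$ exists and equals this $q$.

Balls of volume $\lambda(T)/(2|\gamma|)$ around the points of $\gamma$ leave at least half of $T$ uncovered. Hence $q\ge\frac12(2\omega_d)^{-s}>0$, where $\omega_d$ is the volume of the unit ball.

The substitution $y=A^{1/2}x$ turns $\|\cdot\|_A$ into the Euclidean norm, and $C$ into a parallelepiped $B$ of volume $(\det A)^{1/2}\lambda(C)$. Part (a) is now the inequality $e(B,A^{1/2}\alpha)\ge q$.

For (b), regard $\mu$ as a measure on $B$. We need the bound $q\lambda(B)^s\mu(B)$. Centers may be placed anywhere, since projecting them onto the closed convex set $B$ does not increase their distances to points of $B$.

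Fix $T$ and $\gamma$. Let $\Lambda$ be the lattice generated by the edges of $T$, and let $\Gamma=\gamma+\Lambda$. The function $\operatorname{dist}(\cdot,\Gamma)$ is $\Lambda$-periodic, and so is bounded by some $b$. For $h>0$ and $\tau\in T$, let $\alpha$ consist of the points of $h(\Gamma+\tau)$ within distance $bh$ of $B$. For each of the at most $|\gamma|$ cosets of $h\Lambda$ involved, the tiles $a+hT$ attached to these points have disjoint interiors and lie within $O(h)$ of $B$. Therefore, uniformly in $\tau$,
$$|\alpha|\le|\gamma|\,\frac{\lambda(B)+o(1)}{h^d\lambda(T)}\qquad(h\to0).$$
Fix $\eta>0$ and set $h^d=(1+\eta)|\gamma|\lambda(B)/(k\lambda(T))$. Then $|\alpha|\le k$ for large $k$.

Now let $\tau$ be uniform on $T$. For every $y\in B$ we have $\operatorname{dist}(y,\alpha)=h\operatorname{dist}(y/h-\tau,\Gamma)$. By periodicity and $\gamma\subset\Gamma$,
$$k^sE_\tau\operatorname{dist}(y,\alpha)^{2r}=\frac{k^sh^{2r}}{\lambda(T)}\int_T\operatorname{dist}(z,\Gamma)^{2r}dz\le(1+\eta)^s\lambda(B)^se(T,\gamma).$$
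Integrate against $\mu$ and choose a $\tau$ that is no worse than the average. Let $k\to\infty$, then $\eta\to0$, and take the infimum over $T$ and $\gamma$. $\square$

## Proof of Lemma 2

Pass to a subsequence on which the lower limit in Eq. (2) is a limit, denoted $\ell$. Fix $\eta>0$ and a bounded open set $U$ with $\overline U\subset\Omega^\circ$. Add a sparse lattice to the codebook:
$$\beta_k=\alpha_k\cup\big(\Omega\cap(\eta k)^{-1/d}\mathbb Z^d\big),\qquad u_k(x)=k^sD(x,\beta_k)^r .$$
Each point of $U$ is within $\sqrt d\,(\eta k)^{-1/d}$ of the lattice, and $H$ is bounded near $\overline U$. By (B2), the $u_k$ are uniformly bounded on $U$ for large $k$. Pass to a further subsequence with a limit $u\ge0$ as in (M1). Since $\alpha_k\subseteq\beta_k$,
$$\ell\ge\int_UuP\,d\lambda. \tag{5}$$

We claim that for almost every $z\in U$,
$$u(z)\ge q(\det H(z))^{r/d}(\rho(z)+\eta)^{-s}. \tag{6}$$
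This is trivial where $\det H(z)=0$. Otherwise, take $z$ at which (M3) holds for both $u\lambda$ and $\nu$. Fix $t\in(0,1)$ and put $A=tH(z)$. Let $C\subset U$ be a closed cube centered at $z$, so small that $H\succeq A$ on $C$. Let $C_t$ be the concentric cube with $t$ times its side length.

If $x\in C_t$ and $a\in\Omega\setminus C$, the segment $[x,a]$ meets $\partial C$ at a point $b$. By (B1) and (B2), $D(x,a)\ge\|x-b\|_A^2$. This is bounded below by a positive constant independent of $x$ and $a$. On the other hand, $D(x,\beta_k)\to0$ uniformly on $U$. So for large $k$, every $x\in C_t$ has its best center in $\beta_k\cap C$. By (B2) and Lemma 1(a),
$$\int_{C_t}u_k\,d\lambda\ge q(\det A)^{r/d}\lambda(C_t)^{1+s}\Big(\frac{|\beta_k\cap C|}{k}\Big)^{-s}.$$
By (M2) and a count of lattice points, $\limsup|\beta_k\cap C|/k\le\nu(C)+\eta\lambda(C)$. Thus
$$\frac1{\lambda(C_t)}\int_{C_t}u\,d\lambda\ge q\,t^{3r}(\det H(z))^{r/d}\Big(\frac{\nu(C)}{\lambda(C)}+\eta\Big)^{-s}.$$
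Shrinking $C$ to $z$ and then letting $t\to1$ proves Eq. (6).

Eqs. (5) and (6) give $\ell\ge q\int_Uf(\rho+\eta)^{-s}d\lambda$. Let $\eta\downarrow0$ and $U\uparrow\Omega^\circ$. Monotone convergence yields the first inequality in Eq. (2).

For the second, put $F=\{f>0\}$. We may assume $\int_Ff\rho^{-s}<\infty$, so that $\rho>0$ almost everywhere on $F$. Since $s\theta=1-\theta$ and $\int\rho\le1$, Hölder's inequality gives
$$\int f^\theta=\int_F(f\rho^{-s})^\theta\rho^{1-\theta}\le\Big(\int_Ff\rho^{-s}\Big)^\theta\Big(\int_F\rho\Big)^{1-\theta}\le\Big(\int_Ff\rho^{-s}\Big)^\theta .$$
If $0<\int f^\theta<\infty$, equality requires $\int_F\rho=1$ and $f\rho^{-s}\propto\rho$ on $F$. The latter means $\rho\propto f^\theta$ on $F$. As $\nu$ has mass at most 1, it has no other part. $\square$

## Proof of Lemma 3

(a) We may assume the right side is finite. Take $w_i>W(E_i)$ and put $w=w_1+w_2$. Use the union of nearly optimal codebooks for $P1_{E_i}$ with at most $\lfloor kw_i/w\rfloor$ points each. This gives
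$$W(E_1\cup E_2)^{1+s}\le\sum_i(w/w_i)^sw_i^{1+s}=w^{1+s}.$$
Now let $w_i\downarrow W(E_i)$.

(b) Enlarging $K$, we may assume it is a finite union of closed dyadic cubes in $\Omega^\circ$. Fix $\eta>0$. Divide $K$ into dyadic cubes $C$ of side $2^{-m}$ and center $z_C$. For large $m$ we have $H\preceq A_C:=H(z_C)+\eta I$ on each $C$. Define step functions $A_m$ and $P_m$, equal on $C$ to $A_C$ and to the mean of $P$ over $C$, respectively. By part (a), (B2) and Lemma 1(b),
$$W(K)\le\sum_C\Big(q(\det A_C)^{r/d}\lambda(C)^s\int_CP\Big)^\theta=q^\theta\int_K(\det A_m)^{r\theta/d}P_m^\theta\,d\lambda .$$
As $m\to\infty$, $A_m\to H+\eta I$ uniformly and $P_m\to P$ in $L^1(K)$. Also $P_m^\theta\to P^\theta$ in $L^1(K)$, by $|a^\theta-b^\theta|\le|a-b|^\theta$ and Hölder's inequality. Letting $m\to\infty$ and then $\eta\to0$ gives $W(K)\le q^\theta\int_Kf^\theta d\lambda$. $\square$

## Proof of Lemma 4

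Partition $\Omega$ into the shells
$$S_{R,L}=\{x:\ R/2\le1+\|x\|<R,\ \ L/2\le1+\|\nabla\phi(x)\|<L\},\qquad R,L\in\{2,4,8,\dots\}.$$
Fix one center $a_0\in\Omega$. We claim that for every $n\ge0$, at most $n$ further centers give a codebook $\gamma$ with
$$D(x,\gamma)\le c_0\,RL\,(n+1)^{-2/d}\quad\text{on }S_{R,L},\qquad c_0=\max\{16d,G(a_0)\}. \tag{7}$$

For $n=0$, (B3) gives $D(x,a_0)\le G(a_0)G(x)\le G(a_0)RL$.

For $n\ge1$, consider the map $\psi(x)=x/R+\nabla\phi(x)/L$, which sends $S_{R,L}$ into $[-2,2]^d$. By (B3) and the inequality $4\langle v,w\rangle\le\|v+w\|^2$,
$$D(x,a)\le\tfrac14RL\,\|\psi(x)-\psi(a)\|^2 .$$
Divide $[-2,2]^d$ into $m^d$ equal cubes, where $m=\lfloor n^{1/d}\rfloor\ge\frac12(n+1)^{1/d}$. For each cube meeting $\psi(S_{R,L})$, choose a center in $S_{R,L}$ that maps into it. The cubes have diameter $4\sqrt d/m$, which proves Eq. (7).

Choose $\kappa>0$ with $\kappa\sum_{R,L}(RL)^{-\epsilon/s}<1$, and apply the claim to $S_{R,L}$ with $n=\lfloor\kappa k(RL)^{-\epsilon/s}\rfloor$. Fewer than $k$ further centers are used in total, so together with $a_0$ they form a $k$-codebook $\gamma_k$. On $S_{R,L}$, Eq. (7) gives
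$$k^sD(x,\gamma_k)^r\le c_0^r\kappa^{-s}(RL)^{r+\epsilon}\le c_0^r\kappa^{-s}(4G(x))^{r+\epsilon}.\qquad\square$$

## Proof of Theorem 1

(a) Choose $k$-codebooks with error at most $V_k(P)+k^{-s-1}$. Take a subsequence realizing $\liminf k^sV_k(P)$. By (M2), the measures $\frac1k\sum_{a\in\alpha_k}\delta_a$ converge vaguely along a further subsequence. Now apply Lemma 2.

(b) For compact $K\subset\Omega^\circ$, Lemma 3 gives
$$W(\Omega)\le q^\theta\int f^\theta d\lambda+W(\Omega\setminus K).$$
So Eq. (3) implies $\limsup k^sV_k(P)\le q\|f\|_\theta$, which together with (a) is Eq. (1).

Conversely, assume Eq. (1). We have $V_k(P)\ge V_k(P1_K)+V_k(P1_{\Omega\setminus K})$. Applying (a) to $P1_K$ gives
$$W(\Omega\setminus K)^{1/\theta}\le q\|f\|_\theta-q\|f1_K\|_\theta,$$
and the right side tends to 0 as $K\uparrow\Omega^\circ$.

(c) Lemma 4 gives $W(E)^{1/\theta}\le c\int_EG^{r+\epsilon}P\,d\lambda$ for every measurable $E\subseteq\Omega$. Taking $E=\Omega$ and using (a) shows that $\|f\|_\theta<\infty$. Taking $E=\Omega\setminus K$ with $K\uparrow\Omega^\circ$ gives Eq. (3), so (b) applies. $\square$

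**Remark:** As in [5], the law $\mu$ of $X$ may have a singular part. If $\mu(\Omega^\circ)=1$, then (a) and (c) hold for the quantization error of $\mu$, with $P$ the density of its absolutely continuous part. Indeed, discarding the singular part only lowers the error, and Lemmas 1(b), 3(a) and 4 do not need a density. In Lemma 3(b), partition $K$ by assigning each shared boundary point to one cube, and let $P_m$ be the assigned mass divided by $\lambda(C)$. By (M3), $P_m^\theta\to P^\theta$ almost everywhere. This sequence is bounded in $L^{1/\theta}(K)$, so it still converges in $L^1(K)$.

## Proof of Theorem 2

Let $\nu$ be any vague subsequential limit of $\frac1k\sum_{a\in\alpha_k}\delta_a$. By hypothesis, the two ends of Eq. (2) are equal. Lemma 2 therefore gives $\nu=f^\theta\lambda/\int f^\theta d\lambda$. By (M2) the whole sequence converges to this probability measure, and the convergence is weak. $\square$
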